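# ON THE CHOICE BETWEEN TOWARD AND AWAY STEPS

Claude

*Autonomous unpublished manuscript*

We show that the away-step Frank–Wolfe algorithm with exact line search can lose geometric convergence if it takes whichever of its two candidate steps lowers the objective more. For a strongly convex quadratic on a simplex with six vertices, and an open set of starting points, the error is then of exact order $1/k$. For each $\rho\in(0,1]$, one such example defeats every rule that obtains a fraction $\rho$ of the larger decrease. Strict complementarity fails in these examples, and we prove that it must.

*Key words:* Convex programming, Frank–Wolfe algorithm, away step, lower bound.

## 1. Introduction

Let $f$ be convex and continuously differentiable, and let $S=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ be a nonempty polytope. We study the problem

$$\operatorname{Min}_{x\in S} f(x). \tag{P}$$

Call $y^T\nabla f(x)$ the *score* of the vertex $y$ at $x$. Wolfe's away-step method [12], as corrected by Guélat and Marcotte [5], fits the following scheme.

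**Algorithm.** Choose $x^1\in S$. For $k=1,2,\dots$, put $x=x^k$ and proceed as follows.

1. *Toward step.* Let $y_T$ be a vertex of least score. Let $x_T$ minimize $f$ on $[x,y_T]$, and put $\Delta_T=f(x)-f(x_T)$.
2. *Away step.* Let $y_A$ be a vertex of greatest score in the smallest face containing $x$. Let $x_A$ minimize $f$ over the points $x+t(x-y_A)$, $0\le t\le\alpha_A$, where $\alpha_A$ is the largest feasible $t$. Put $\Delta_A=f(x)-f(x_A)$. If $x$ is a vertex, $x_A=x$.
3. *Choice.* Take $x^{k+1}=x_T$ or $x^{k+1}=x_A$.

An away step is *maximal* if $t=\alpha_A$. Algorithm MFW of [5] settles step 3 by taking the smaller of the slopes $(y_T-x)^T\nabla f(x)$ and $(x-y_A)^T\nabla f(x)$. It converges geometrically when $f$ is smooth and strongly convex and strict complementarity holds [5, Theorem 5].

Strict complementarity has since been removed. Lacoste-Julien and Jaggi [7] did so for the version that stores a convex decomposition of $x$, which coincides with MFW on a simplex. They prove that every step other than a maximal away step multiplies the error by at most a constant $q<1$. Since at most $\dim S$ maximal away steps can occur in a row, MFW converges geometrically on a simplex, uniformly in $x^1$. Away steps in the smallest face of a general polytope are treated in [1, 11].

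Two observations in [5] draw attention to step 3. Wolfe's original criterion is shown there to fail, and the corrected algorithm has a map that is not closed. Indeed, a maximal away step can gain arbitrarily little at a point where the toward step would gain much. The obvious remedy is to compare decreases instead of slopes. For $0<\rho\le1$, we call a sequence generated by the scheme *$\rho$-greedy* if

$$f(x^k)-f(x^{k+1})\ge\rho\max\{\Delta_T,\Delta_A\}\quad\text{for all }k. \tag{1}$$

The rule making the choices may use memory or randomization, and ties may be broken arbitrarily. A 1-greedy step is at least as good as both the Frank–Wolfe step and the MFW step from the same point. In unconstrained coordinate descent, selection by actual decrease inherits the rate of selection by slope [9]. It is also used in [8] to choose between toward and pairwise steps. A different remedy, which chains several steps together, is given in [10].

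Our main result (Theorem 4) is that greedy rules can fall back to the order $1/k$ of the method without away steps. This happens along the whole sequence, on a fixed quadratic program of dimension five. We also show that the theorem of [5] remains true for greedy rules (Theorem 2). Strict complementarity, which MFW does not need, therefore cannot be dropped for them.

The classical lower bound of Canon and Cullum [2] and Wolfe [12] concerns toward steps only. The bounds in [3, 6] allow away steps, but cover a number of iterations limited by the dimension. Garber [4] exhibits points of a spectrahedron at which neither step gives a proportional decrease. To our knowledge, no sublinear sequence was known for a smooth, strongly convex function on a polytope when every step is at least as good as that of MFW.

## 2. Basic convergence results for greedy rules

Let $x^*$ solve (P), and let $T^*$ be the smallest face containing it. We number the hypotheses as in [5].

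**Assumption 1.** On $S$, $\nabla f$ has Lipschitz constant $\lambda_2$.

**Assumption 2.** The function $f$ is strongly convex on $S$.

**Assumption 3** (strict complementarity). A point $y\in S$ satisfies $(y-x^*)^T\nabla f(x^*)=0$ exactly when $y\in T^*$.

Write $h(x)=f(x)-f(x^*)$ and $g(x)=(x-y_T)^T\nabla f(x)$, so that $h\le g$. Let $D$ be the diameter of $S$, and let $M>0$ be an upper bound for $\lambda_2D^2$ and for $g$ on $S$. Under Assumption 1, the trial stepsize $g/M$ shows that

$$\Delta_T\ge g^2/(2M). \tag{2}$$

**Theorem 1.** *Under Assumption 1, every $\rho$-greedy sequence satisfies $h(x^k)\le 2M/(\rho k)$.*

**Proof.** This is the usual Frank–Wolfe argument. By (1) and (2), each step lowers $h$ by at least $\rho h^2/(2M)$, and so raises $1/h$ by at least $\rho/(2M)$. Also $h(x^1)\le M$. □

**Theorem 2.** *Under Assumptions 1, 2 and 3, every $\rho$-greedy sequence lies in $T^*$ from some index on, and converges geometrically.*

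**Proof.** We write $C$ for positive constants that do not depend on $k$.

We first bound $h$ at a point $x=\pi\bar x+(1-\pi)x'$, where $\bar x\in S$, $x'\in T^*$ and $0\le\pi\le1$. Put
$$w=(1-\pi)(x'-x^*)=x-x^*-\pi(\bar x-x^*).$$
Since $x^*$ is in the relative interior of $T^*$, there is a fixed $\varepsilon>0$ such that $x^*-\varepsilon w/\|w\|\in T^*$ whenever $w\ne0$. As $(x-x^*)^T\nabla f(x)\ge0$, it follows that $w^T\nabla f(x)\le g\|w\|/\varepsilon$. Assumption 2 then gives
$$h\le(x-x^*)^T\nabla f(x)\le C(\pi+g\sqrt h).$$
Using (2), we obtain

$$h\le C(\pi+\Delta_T). \tag{3}$$

The next part follows [5]. By Assumptions 2 and 3, there are $c_0>0$ and a level set $V=\{x\in S\mid h(x)\le h_0\}$, $h_0>0$, on which

- $x_i>0$ whenever $x_i^*>0$;
- $(y-x)^T\nabla f(x)$ is less than $c_0$ for vertices $y\in T^*$, and greater than $c_0$ for the other vertices.

By Theorem 1, the sequence enters $V$ and stays there. In $V$ we have $y_T\in T^*$. Thus a sequence that reaches $T^*\cap V$ remains in it, and (1) and (3), with $\pi=0$, give geometric convergence.

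Suppose that $T^*\cap V$ is never reached. For $x\in V\setminus T^*$ we have $y_A\notin T^*$ and $x_A\in V$. The derivative in the away direction is therefore still negative at $x_A$, so the away step is maximal. By convexity,

$$\Delta_A\ge(x-x_A)^T\nabla f(x_A)\ge c_0\alpha_A/(1+\alpha_A). \tag{4}$$

Such a step sets to zero a coordinate that vanishes on $T^*$, and no later step restores it. Hence only toward steps are taken from some index $K$ on. If $x^*$ is a vertex, the first of them reaches $x^*$, a contradiction.

Otherwise, let $\gamma_j<1$ be their stepsizes, and put $\pi_k=\prod_{K\le j<k}(1-\gamma_j)$. Then $x^k\in\pi_kx^K+(1-\pi_k)T^*$, and $x^k$ has the same support as $x^K$. Its positive coordinates are at least $\pi_k/C$, so $\alpha_A\ge\pi_k/C$. By (1) and (4), $\Delta_T\ge\pi_k/C$.

Now (3) shows that $x^k$ converges geometrically. Its limit is not a vertex, so $\sum\gamma_j<\infty$ and $\inf\pi_k>0$. This contradicts $x^k\to x^*\in T^*$. □

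The constants in Theorem 2 depend on the starting point. This is unavoidable for any rule that guarantees progress at every iteration.

**Theorem 3.** *Let $S$ be the unit simplex of $\mathbb R^4$, and let*
$$f(x)=2x_1+x_2+\tfrac12\left(x_1^2+x_2^2+(x_3-x_4)^2\right),$$
*so that Assumptions 1, 2 and 3 hold. Let $\varphi$ be positive and nondecreasing on $(0,\infty)$. For each $N$ there is a starting point from which every sequence of the scheme with $f(x^k)-f(x^{k+1})\ge\varphi(h(x^k))$ at nonoptimal iterates satisfies $h(x^k)\ge1/(20k)$ for all $k\le N$.*

**Proof.** Here $x^*=(0,0,\frac12,\frac12)$ and $h=f$. Put $u=x_3-x_4$. The scores are $2+x_1$, $1+x_2$, $u$ and $-u$, and $0\le x^T\nabla f\le2f$. Start with $u=0$, $x_2=1/20$ and $x_1=\varepsilon\in(0,10^{-3})$. Then $1/20\le f\le1/16$.

If $|u|\le2f$, then $g\le4f\le1/4$, while the second derivative along $y_T-x$ is at least 1. The toward stepsize is thus less than 1, and $\Delta_T\le8f^2$. At $x_T$ we have $|u|=x^T\nabla f\le2f$ again. So each toward step raises $1/f$ by at most 16, and $f(x^k)\ge1/(20k)$ until an away step is taken.

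Until then $0<x_1\le\varepsilon$, the away vertex is the first one, and $\Delta_A\le3\varepsilon$. It suffices to take $3\varepsilon<\varphi(1/(20N))$. □

**Remark 1.** From these starting points, MFW reaches $x^*$ in two away steps. By compactness, any closed algorithmic map that strictly lowers $f$ at nonoptimal points admits a function $\varphi$ as above. Within the scheme, the nonclosedness noticed in [5] is therefore necessary for a geometric bound that is uniform in $x^1$.

## 3. A quadratic program on a simplex

In Theorem 3, a vertex of tiny weight holds the greatest score and blocks all useful away steps. Once it is removed, the obstruction is gone. We now make the algorithm recreate such a vertex forever. At distance $r$ from the solution, an away step of length of order $r$ will stop just short of the boundary, leaving a weight of order $r^3$. This requires the terms of orders $r$ and $r^2$ to cancel.

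Fix $\rho$, put $\tau=\lceil6000/\rho^2\rceil$, and let

$$Q=\begin{pmatrix}\tau&\tau+2&-\tau&-1\\ \tau+2&4\tau+2&-2\tau&-1\\ -\tau&-2\tau&3\tau&0\\ -1&-1&0&1\end{pmatrix}.$$

This matrix is positive definite, because
$$\begin{aligned}z^TQz={}&\tau\left[(z_1+z_2-z_3)^2+(z_2-z_3)^2+2z_2^2+z_3^2\right]\\&+(z_4-z_1-z_2)^2+(z_1+z_2)^2-2z_1^2\end{aligned}$$
and $z_1^2\le2(z_1+z_2-z_3)^2+2(z_2-z_3)^2$. Define

$$m_1=\frac1{\tau^2},\quad m_2=\frac{2\tau+1}{4\tau+1},\quad m_3=\frac{\tau+4}{2\tau+1}-4m_1,\quad m_4=\frac{2-(3\tau+2)m_1}{\tau(3\tau+1)}.$$

These numbers satisfy

$$0.49\le m_2,m_3\le0.51,\qquad \tau^2\le1/m_4\le4\tau^2. \tag{5}$$

Let $\omega>0$ be a small rational number. We write the points of $\mathbb R^4\times\mathbb R$ as $x=(z,u)$, and take

$$f(x)=\tfrac12z^TQz+\tfrac12u^2,\qquad S=\operatorname{conv}\{v_1,v_2,v_3,v_4,v_+,v_-\}, \tag{6}$$

where $v_i=(e_i/m_i,0)$ and $v_\pm=(0,\pm\omega)$.

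The barycentric coordinates of $x$ are $m_iz_i$ and $\frac12(1-\sum m_iz_i\pm u/\omega)$. The scheme is affine invariant, so these coordinates put (6) in the form (P), with $S$ the unit simplex of $\mathbb R^6$. The solution is $x^*=0$, and $T^*=[v_-,v_+]$. Assumptions 1 and 2 hold. Assumption 3 fails, since $\nabla f(x^*)=0$.

The score of $v_i$ is $(Qz)_i/m_i$, and that of $v_\pm$ is $\pm\omega u$. If $x'$ minimizes $f$ on the whole line through $x$ and a vertex $y$, then

$$y^T\nabla f(x')=2f(x'),\qquad f(x)-f(x')=\frac{(y^T\nabla f(x)-2f(x))^2}{4f(y-x)}. \tag{7}$$

Up to scale, the iterates will follow the vectors $w^j$ below. The vector $w^j$ differs from $w^{j-1}$ only in coordinate $i(j)$, and $(Qw^j)_{i(j)}=0$.

| $j$ | $i(j)$ | $w^j$ | $Qw^j$ | $p_j=(w^j)^TQw^j$ |
|---|---|---|---|---|
| 0 | | $(0,2,2,2)$ | $(2,\ 4\tau+2,\ 2\tau,\ 0)$ | $12\tau+4$ |
| 1 | 2 | $(0,1,2,2)$ | $(-\tau,\ 0,\ 4\tau,\ 1)$ | $8\tau+2$ |
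| 2 | 1 | $(1,1,2,2)$ | $(0,\ \tau+2,\ 3\tau,\ 0)$ | $7\tau+2$ |
| 3 | 3 | $(1,1,1,2)$ | $(\tau,\ 3\tau+2,\ 0,\ 0)$ | $4\tau+2$ |
| 4 | 1 | $(0,1,1,2)$ | $(0,\ 2\tau,\ \tau,\ 1)$ | $3\tau+2$ |
| 5 | 4 | $(0,1,1,1)$ | $(1,\ 2\tau+1,\ \tau,\ 0)$ | $3\tau+1$ |

Put $p=p_5$ and $\varepsilon_j=m_{i(j)}p_j$. The $m_i$ were chosen so that

$$\varepsilon_1=4\tau+2,\qquad \varepsilon_2+\varepsilon_3+3\varepsilon_4=2\tau+8,\qquad \varepsilon_4+\tau\varepsilon_5=2. \tag{8}$$

Call $(z,u)$ *admissible* if $z=(0,z_2,2r,2r+\delta)$ with

$$0<r<\omega^3,\quad |z_2-2r|<\omega r,\quad \omega|u|<5pr^2,\quad \rho<\frac{\omega^2\delta}{p^2r^3}<\frac{400}\rho. \tag{9}$$

From now on, constants in $O(\cdot)$ depend only on $\rho$. The symbol $o(\cdot)$ refers to $\omega\to0$, uniformly over all admissible points and all the steps considered. One sufficiently small $\omega$ will therefore serve for an entire sequence. By (9),

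$$\delta=o(r^2),\qquad u^2=o(r^3),\qquad r^3=o(\delta). \tag{10}$$

For small $\omega$, any point with $z\ge0$, $z=o(1)$ and $u=o(\omega)$ lies in $S$. In particular, admissible points are feasible.

## 4. Convergence rate of greedy rules

Two lemmas describe the passage from one admissible point to the next.

**Lemma 1.** *Let $\omega$ be small enough, let $(z,u)$ be admissible, and put $b=\delta/(4\tau+2)$. Every $\rho$-greedy sequence from this point moves away from $v_2$, toward $v_1$, and then away from $v_3$, $v_1$ and $v_4$. It reaches a point $\bar x=(\bar z,\bar u)$ with*

$$\bar z=rw^5+O(r^2),\qquad \bar u=(1+O(r))u,\qquad (Q\bar z)_4>0, \tag{11}$$

$$\bar z_1=\left(\tfrac{14}3+o(1)\right)b,\qquad \bar z_4-\bar z_3=(4+o(1))b. \tag{12}$$

**Proof.** Put $X^0=(z,u)$. For $j=1,\dots,5$, let $X^j$ minimize $f$ on the whole line through $X^{j-1}$ and $v_{i(j)}$. We first compute these points, and then check that the algorithm follows them.

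Each $X^j$ equals $(1-t)X^{j-1}+tv_{i(j)}$ with $t=O(r)$. Hence $X^j=N_j(\zeta^j,u)$, where $\zeta^0=z$, $N_j=1+O(r)$, $\zeta^j=O(r)$, and $\zeta^j$ differs from $\zeta^{j-1}$ only in coordinate $i(j)$. By (7),

$$(Q\zeta^j)_{i(j)}=m_{i(j)}N_j\left((\zeta^j)^TQ\zeta^j+u^2\right). \tag{13}$$

The right side is $O(r^2)$. The first step overwrites $z_2$, so induction gives $\zeta^j=rw^j+O(r^2)$ for $j\ge1$. Substituting this back and using (10), we see that the right side of (13) equals $\varepsilon_jr^2+O(r^3)$.

Denote the five successive new coordinate values by
$$\zeta^1_2=r+\beta,\quad \zeta^2_1=r+\alpha,\quad \zeta^3_3=r+\eta,\quad \zeta^4_1=s,\quad \zeta^5_4=r+\eta+\delta'.$$
Up to errors $O(r^3)$, equations (13) read

$$\begin{aligned}
(4\tau+2)\beta-\delta&=\varepsilon_1r^2,\\
\tau\alpha+(\tau+2)\beta-\delta&=\varepsilon_2r^2,\\
3\tau\eta-\tau\alpha-2\tau\beta&=\varepsilon_3r^2,\\
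\tau s+(\tau+2)\beta-\tau\eta-\delta&=\varepsilon_4r^2,\\
\delta'+\eta-s-\beta&=\varepsilon_5r^2.
\end{aligned}$$

We solve them in order, using (8). To the same accuracy, the first three give
$$\beta=b+r^2,\qquad \tau\alpha=3\tau b+(\varepsilon_2-\tau-2)r^2,\qquad \eta=\tfrac53b+(1+\varepsilon_5)r^2.$$
In the last two, the terms in $r^2$ cancel:
$$s=\tfrac{14}3b+O(r^3),\qquad \delta'=4b+O(r^3).$$
By (10), $r^3=o(b)$. Hence $s>0$, all five points lie in $S$, and $\bar x=X^5$ satisfies (11) and (12).

It remains to check the choices. At $X^j$, the score of $v_i$ is $r(Qw^j)_i/m_i+o(r)$, and those of $v_\pm$ are $O(r^2)$. By (7), minimizing on the whole line through $v_i$ gains

$$r^2\,\frac{(Qw^j)_i^2}{2Q_{ii}}+o(r^2). \tag{14}$$

If $y_T$ is $v_+$ or $v_-$, then $2f(y_T-X^j)\ge\omega^2$, so $\Delta_T=O(r^4/\omega^2)=o(r^3)$.

For $j=0,2,3,4$ we have $Qw^j\ge0$. The least score is then $o(r)$, and $\Delta_T=o(r^2)$. By (5) and the table, the away vertices are $v_2,v_3,v_1,v_4$ respectively. For $j=0$ we use here that $z_1=0$, so that $v_1$ is not in the current face. In each case $X^{j+1}$ is feasible and lies in the away direction. Thus $x_A=X^{j+1}$, and (14) gives $\Delta_A\ge(\frac12+o(1))r^2$. Condition (1) forces the away step.

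For $j=1$ we have $y_T=v_1$ and $y_A=v_4$. By (14), $\Delta_T=(\tau/2+o(1))r^2$ and $\Delta_A\le(\frac12+o(1))r^2$. Since $1/\tau<\rho$, the toward step is forced. □

**Lemma 2.** *Let $\omega$ be small enough. From the point $\bar x$ of Lemma 1, every $\rho$-greedy sequence takes a finite number $\ell\ge1$ of steps toward $v_+$ or $v_-$. It then takes a maximal step away from $v_1$, and reaches an admissible point $x^+$. Each of the toward steps raises $1/f$ by at most $100/\omega^2$, and*

$$\ell f(x^+)\ge\omega^2/400. \tag{15}$$

**Proof.** Put $\sigma=\bar z_1/\bar z_3$ and $\theta=\sigma\omega^2/p$. By (10)–(12), $\sigma$ is positive and $o(1)$. Consider the points $x=(z,u)$ such that

$$z=t\bar z\ \text{ for some }t\in(0,1],\qquad f(x)\le f(\bar x),\qquad \omega|u|\le11f(x). \tag{16}$$

By (9) and (11), $\bar x$ is one of them. At any such point $u^2=o(f)$, so
$$z=z_3(w^5+o(1)),\qquad f=(p/2+o(1))z_3^2.$$

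*The toward step.* By (11) and the table, $v_1,\dots,v_4$ have positive scores. Hence $y_T$ is $v_+$ or $v_-$, with score $-\omega|u|$. Thus $g=2f+\omega|u|\in[2f,13f]$, while
$$2f(y_T-x)=z^TQz+(\omega+|u|)^2\in[\omega^2,2\omega^2].$$
The stepsize is $o(1)$, and (7) gives

$$f^2/\omega^2\le\Delta_T\le85f^2/\omega^2. \tag{17}$$

Since $f=o(\omega^2)$, the step raises $1/f$ by at most $100/\omega^2$. At $x_T$, (7) gives $\omega|u|=2f$, so (16) is preserved. This is the classical zigzag toward an edge [2, 12]; see [13, Theorem 7] for its exact asymptotics on a triangle.

*The away step.* The vertex $v_1$ has positive weight, and by (5) its score $(1+o(1))z_3/m_1$ is the greatest. The unconstrained away stepsize is of exact order $z_3$, whereas $\alpha_A=m_1z_1/(1-m_1z_1)=o(z_3)$. So the step is maximal, and

$$\Delta_A=(1+o(1))z_1z_3=(2+o(1))\,\theta f/\omega^2. \tag{18}$$

*The choice.* By (17) and (18),
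$$\frac{\theta}{85f}\le\frac{\Delta_A}{\Delta_T}\le\frac{3\theta}f.$$
Condition (1) therefore permits the away step only if $f\le3\theta/\rho$, and the toward step only if $f\ge\rho\theta/85$. At $\bar x$, relations (9), (11) and (12) yield

$$\frac\theta{f(\bar x)}=\frac{28/3+o(1)}{4\tau+2}\cdot\frac{\omega^2\delta}{p^2r^3}\le\frac{1000}{\rho\tau}\le\frac\rho6.$$

Thus $3\theta/\rho\le f(\bar x)/2$, and the first step is a toward step. By (17), toward steps alone would drive $f$ to zero, so an away step is eventually taken. The value $F$ of $f$ just before it satisfies

$$\rho\theta/100\le F\le3\theta/\rho\le f(\bar x)/2. \tag{19}$$

Consequently
$$\frac{100\,\ell}{\omega^2}\ge\frac1F-\frac1{f(\bar x)}\ge\frac1{2F}.$$
By (18), $f(x^+)=(1+o(1))F\ge F/2$. This proves (15).

*Admissibility of $x^+$.* The away step sets $z_1$ to zero, and multiplies the other coordinates by a common factor $1+o(1)$. Write $z^+=(0,z_2^+,2r^+,2r^++\delta^+)$. Then $0<r^+<r$ and $F=(2p+o(1))(r^+)^2$. Hence
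$$\omega|u^+|=(2+o(1))F<5p(r^+)^2.$$

The ratios between $z_2,z_3,z_4$ have not changed since $\bar x$. By (11),
$$|z_2^+-2r^+|=O(r)\,r^+<\omega r^+.$$
By (12),
$$\frac{\delta^+}{r^+}=\frac{2(\bar z_4-\bar z_3)}{\bar z_3}=\left(\frac{12}7+o(1)\right)\sigma.$$
Therefore
$$\frac{\omega^2\delta^+}{p^2(r^+)^3}=\left(\frac{24}7+o(1)\right)\frac\theta F.$$
By (19), $\theta/F\in[\rho/3,100/\rho]$. The last display thus lies in $(\rho,400/\rho)$ for small $\omega$, and $x^+$ satisfies (9). □

**Theorem 4.** *Let $0<\rho\le1$, and let $\omega>0$ be sufficiently small in terms of $\rho$. Problem (6), which minimizes a strongly convex quadratic on a simplex with six vertices, has a nonempty open set $U$ of starting points with the following property. Every $\rho$-greedy sequence with $x^1\in U$ takes infinitely many away steps, never meets $T^*$, and satisfies*

$$\frac{\omega^2}{2000\,k}\le f(x^k)-f(x^*)\le\frac{2M}{\rho k}$$

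*for all sufficiently large $k$. On the same problem, MFW converges geometrically from every starting point.*

**Proof.** Let $U$ consist of the points $(1-t)x+tv_1$, where $x$ is admissible, $|z_2-2r|<r^2$ and $r^2<t<2r^2$. These points $x$ form a nonempty open subset of the hyperplane $z_1=0$, so $U$ is nonempty and open in $\mathbb R^5$.

At a point of $U$ we have $z=rw^0+O(r^2)$ and $z_1>0$. The away vertex is $v_1$, the away step is maximal, and $\Delta_A$ is of exact order $r^3$. The least score is $O(r^2)$, so $\Delta_T=O(r^4/\omega^2)=o(r^3)$. By (1), $x^2$ is the admissible point $x$.

Lemmas 1 and 2 now divide the sequence into infinitely many cycles, each leading from one admissible point to another. Every cycle contains five away steps. Since $z_3>0$ throughout, $T^*$ is never met.

Let $x^k$ begin a cycle other than the first. The index $k$ exceeds the number $\ell$ of the preceding cycle, so (15) gives $1/f(x^k)\le400k/\omega^2$. The five steps of Lemma 1 divide $f$ by $p_0/p_5+o(1)\le5$. Hence
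$$1/f(x^j)\le2000j/\omega^2$$
holds at $x^k$ and the next five iterates. The toward steps of Lemma 2 preserve this inequality, since each raises $1/f$ by at most $100/\omega^2$. The iterate that follows them begins a new cycle. This proves the lower bound for all indices after the first cycle.

The upper bound is Theorem 1. The statement about MFW is the result of [7] recalled in the introduction. □

**Remark 2.** Along these sequences, the slope rule makes the same first step and the same five choices as in Lemma 1. At $X^1$, for instance, the toward slope is about $-\tau^3r$, while the away slope is about $-r/m_4\ge-4\tau^2r$. At the points (16), the slope rule always prefers the away step. Theorem 4 therefore also applies to a milder change of MFW: keep its rule, but replace an away step by the toward step whenever $\Delta_A<\rho\Delta_T$. No fixed $\rho>0$ makes this safeguard harmless.

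## 5. Conclusion

Greedy choice keeps the geometric convergence theorem of Guélat and Marcotte, but loses both of its later improvements. The bound is no longer uniform in the starting point, and without strict complementarity the order $1/k$ is exact, already for quadratics on a simplex of dimension five. Away steps that gain almost nothing are thus essential to the known rates. On a simplex, [7] shows how to keep those rates: take every maximal away step that MFW would take, and choose greedily at the other iterations.

Our example is stable under perturbation of the starting point, but it relies on exact line search and on the identities (8). We do not know whether there is an example that is stable under perturbation of the Hessian, or one that starts at a vertex.
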